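\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{THE LEVEL OF NONOPTIMALITY OF LEAST SQUARES\\ FOR STATIONARY DESCRIPTOR SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
The least-squares (Kalman) estimate of the trajectory of a linear descriptor system is minimax when the noise has bounded energy. We determine how far the same estimate, with unchanged constant weights, can be from minimax when the noise magnitudes are bounded in any other symmetric norm, for instance pointwise. For systems with constant matrices, $n$ states and a completely unknown initial state, the largest ratio of its guaranteed error to the minimax error is
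\[
\frac2\pi\,n\ln\frac n{\ln n}+O(n).
\]
The supremum is over all such systems, horizons, symmetric norms and linear functions of the trajectory. No regularity, stability or observability is assumed. For zero initial state the ratio lies between this value and $\frac4\pi n\ln n+O(n)$. The proof rests on a sum rule for the forward and backward innovations of a finite record.

\section*{Introduction.}
Consider the stationary linear descriptor system
\begin{equation}\label{sys}
Fx_k-Cx_{k-1}=Bf_k,\qquad y_k=Hx_k+g_k,\qquad k=1,\dots,N,
\end{equation}
with $x_k\in\R^n$. We call $n$ the order. The real matrices $F,C,B,H$ have arbitrary compatible sizes, so $F$ and $C$ may be rectangular. Fix positive definite matrices $Q,R$ and collect the disturbance and the measurement noise in the vector
\[
w_k=(Q^{1/2}f_k,\;R^{1/2}g_k)\in\R^d .
\]
A linear function $\ell(x)=\sum_k(\ell_k,x_k)$ is to be estimated from $y$ under the following hypotheses.

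\smallskip
\noindent\textbf{H1}\quad\emph{Either} (a) \emph{nothing is known about $x_0$, or} (b) $x_0=0$.

\noindent\textbf{H2}\quad\emph{$\nu(w)\le1$, where $\nu(w)$ is a symmetric norm of the vector $(|w_1|,\dots,|w_N|)$.}

\smallskip
Here $|\cdot|$ is the Euclidean length, and a norm on $\R^N$ is symmetric if it is invariant under permutations and sign changes. Hypothesis H2 includes the energy bound $\sum|w_k|^2\le1$, the pointwise bound $\max|w_k|\le1$, the bound $\sum|w_k|\le1$ that allows outliers, and Huber-type bounds. In case (b) the first equation reads $Fx_1=Bf_1$, which is the initial condition of Zhuk~\cite{Z06} in its stationary form. A pair $(x,w)$ satisfying \eqref{sys} and H1 is called a solution with output $y$.

\begin{definition}
The \emph{a-posteriori set} $\cG_y$ consists of the trajectories $x$ of all solutions with output $y$ and $\nu(w)\le1$. Half the length of the interval $\ell(\cG_y)$ is the minimax a-posteriori error. Its supremum over $y$ is the \emph{minimax error} $\sigma(\ell)$.
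\end{definition}

Thus $\sigma(\ell)$ is the smallest worst-case error that any function of $y$, linear or not, can guarantee. Since $\frac12(\cG_y-\cG_y)\subset\cG_0=-\cG_0$, we have
\begin{equation}\label{sigma}
\sigma(\ell)=\sup\{\ell(x):x\in\cG_0\}.
\end{equation}

\begin{definition}
A \emph{least-squares estimate} is a solution $(\hat x,\hat w)$ with the observed output that minimizes $\sum|\hat w_k|^2$. Its \emph{guaranteed error} $e(\ell)$ is the supremum of $|\ell(x)-\ell(\hat x)|$ over all solutions $(x,w)$ with $\nu(w)\le1$. Its \emph{level of nonoptimality} is the least $\Lambda$ such that $e(\ell)\le\Lambda\sigma(\ell)$ for all $\ell$ with $\sigma(\ell)<\infty$.
\end{definition}

The estimate $\hat x$ is the descriptor Kalman smoother, and $\hat x_N$ is the value of the Kalman filter~\cite{ITC,Z10}. It depends neither on $\nu$ nor on $\ell$. Under the energy bound its level equals one; see \cite{BR} for state-space systems and \cite{Z06,Z10} for descriptor systems. For other bounds one usually changes the estimator. One may propagate enclosing sets~\cite{RRR}, or design a linear estimate for the given noise set and loss by convex programming. Juditsky and Nemirovski~\cite{JN} show that, for a wide class of sets and losses, the latter loses a factor logarithmic in the size of the problem.

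How much the unchanged Kalman estimate loses is the question of levels of nonoptimality, studied by Matasov~\cite{M}, whose bounds are computed for a given system and horizon. For time-varying systems the level can grow like $\sqrt N$ already when $n=1$ (see the Example). For a stationary system, arguments based on exponential forgetting give bounds that deteriorate as the poles of the filter approach the unit circle.

The closest uniform result is the inequality of Boyd and Doyle~\cite{BD}: the peak gain of a stable time-invariant system of order $n$ is at most $2n+1$ times its energy gain. It applies to a filter in the steady state. The least-squares estimate from a finite record is not time-invariant, and it need not approach a stable steady state at all. A result of the same type in approximation theory is Shadrin's theorem~\cite{S} that the $L_2$ projection onto splines is bounded in the uniform norm in terms of their order alone.

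The next section gives a bound that depends only on $n$ and shows that it is asymptotically exact in case (a).

\section*{Guaranteed error of least squares.}
Throughout, $n\ge2$; a first-order system can be padded with an unused coordinate. The letter $c$ and the constants in $O(\cdot)$ are absolute. Put
\[
\lambda_n=\frac2\pi\,n\ln\frac n{\ln n}.
\]

\begin{theorem}\label{t1}
Assume \textup{H1(a)}.

\textup{(i)} Let $\Lambda=\lambda_n+cn$. For every system \eqref{sys} of order $n$, all $Q,R,N$, every symmetric norm $\nu$ and every solution $(x,w)$,
\begin{equation}\label{main}
\nu(\hat w)\le\Lambda\,\nu(w),\qquad \nu(w-\hat w)\le\Lambda\,\nu(w).
\end{equation}
The level of nonoptimality is at most $\Lambda$.

\textup{(ii)} There are a system of order $n$ with $F=I$, $B=0$ and scalar output, a horizon $N$ and a linear function $\ell$ of $x_N$ alone such that, under the pointwise bound, $0<\sigma(\ell)<\infty$ and $e(\ell)\ge(\lambda_n-cn)\,\sigma(\ell)$.
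\end{theorem}

So the worst level is $\lambda_n+O(n)$ both for the smoother and for the filter. The first inequality in \eqref{main} concerns each individual record. It says that $\hat w$ is within the factor $\Lambda$ of the smallest noise explaining $y$, in all symmetric norms at once. In particular, $\hat x$ belongs to the a-posteriori set of the bound $\nu(w)\le\Lambda$.

\begin{theorem}\label{t2}
Assume \textup{H1(b)}. Then assertion \textup{(i)} of Theorem~\ref{t1} holds with $\Lambda=\frac4\pi n\ln n+cn$. For some system of order $n$ and some $N$, the level under the pointwise bound is at least $\lambda_n-cn$.
\end{theorem}

In this case the order of growth is determined, and the leading constant is known within a factor of two. Both lower bounds concern the pointwise bound; for a particular $\nu$ the level may be much smaller.

For the filtered output the logarithm disappears, and the constant of Boyd and Doyle holds asymptotically on every finite record.

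\begin{corollary}\label{c1}
Under \textup{H1(a)},
\[
|R^{1/2}H(x_N-\hat x_N)|\le\bigl(2n+c\sqrt{n\ln n}\bigr)\max_k|w_k| .
\]
No factor below $2n$ is valid for all systems of order $n$ and all $N$.
\end{corollary}

The proof of Theorem~\ref{t1} also has consequences outside estimation.

\begin{corollary}\label{c2}
\textup{(i)} Let $\mathcal E$ be the solution space of a scalar homogeneous linear differential equation of order $n$ with constant complex coefficients. On any compact interval, the $L_2$-orthogonal projection onto $\mathcal E$ has uniform norm at most $\lambda_n+cn$.

\textup{(ii)} Let $a$ be a trigonometric polynomial of degree at most $n$ with $\min a>0$. Every finite Toeplitz matrix $T_N(a)$ satisfies $\|T_N(a)^{-1}\|_{\infty\to\infty}\le(\lambda_n+cn)/\min a$.
\end{corollary}

The first bound does not depend on the exponents. The second does not depend on the condition number, unlike the bound that follows from the decay estimates of~\cite{DMS}.

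\section*{Example.}
Neither stationarity nor H1 can be dropped. Let $n=1$, $x_k=x_{k-1}$ and $y_k=H_kx_k+g_k$ with $|g_k|\le1$ and $x_0$ unknown. If all $H_k=1$, the least-squares estimate is the sample mean and its level is one. Now change one coefficient to $H_1=\sqrt{N-1}$. The minimax error of the state drops to $(N-1)^{-1/2}$, while
\[
\hat x-x=\frac{\sqrt{N-1}\,g_1+g_2+\dots+g_N}{2(N-1)} .
\]
For $g_1=0$ and $g_2=\dots=g_N=1$ this error is $\frac12$. Hence the level is at least $\frac12\sqrt{N-1}$.

When $y_1=0$, the first measurement says precisely that $|x|\le(N-1)^{-1/2}$. So the same loss occurs in a stationary system if a general initial ellipsoid is added to the least-squares cost.

\section*{Proofs.}
We complexify all spaces, and a prime denotes the adjoint. Sequences with values in $\C^d$ are extended by zero to $\mathbb Z$. We write $\|v\|_p$ for the $\ell_p$ norm of $(|v_j|)_j$, $(Sv)_j=v_{j-1}$ for the shift, and $\chi_I$ for multiplication by the indicator of an integer interval $I$. The sequence $\delta_i\xi$ equals $\xi$ at time $i$ and zero elsewhere.

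The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$. We use the standard inequalities $\|A\|_*\le\sqrt{\rank A}\,\|A\|_\HS$ and $\|A_1A_2\|_*\le\|A_1\|_\HS\|A_2\|_\HS$, and the following fact:
\begin{equation}\label{diag}
\text{blocks of $A$ in distinct block rows and columns have norms summing to at most $\|A\|_*$.}
\end{equation}

Four ingredients are classical. Applying \eqref{diag} to a Hankel matrix is the argument of \cite{BD}. Identity \eqref{GS} below is of Gohberg--Semencul type~\cite{GS,KKM}. The translation of a window in Lemma~\ref{near} comes from Nikolskii inequalities for shift-invariant spaces~\cite{BE}. Lemmas~\ref{landau} and~\ref{lower} adapt Landau's solution of the partial sum problem for bounded analytic functions~\cite{L}. What makes these tools work on a finite record is Lemma~\ref{sum}.

\begin{proof}[Proof of Theorem~\ref{t1}]
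\emph{Paths and dual paths.} Let $\cS$ be any subspace of $\C^n\times\C^d\times\C^n$. For system \eqref{sys} it is the set of triples $(x_{k-1},w_k,x_k)$ allowed when $y_k=0$. Put
\[
\cS^*=\{(z,v,z^+):\ (v,w)=(z^+,x^+)-(z,x)\ \text{ for all }(x,w,x^+)\in\cS\}.
\]
A \emph{path} on $I=[a,b]$ is a sequence of triples $(x_{k-1},w_k,x_k)\in\cS$, $k\in I$. Its \emph{signal} is $w$. A \emph{dual path}, with states $z_k$ and signal $v$, is defined in the same way from $\cS^*$. We use three spaces of signals:
\begin{itemize}
\item $E_I$, the signals of all paths;
\item $\widetilde D_I$, the signals of all dual paths;
\item $D_I$, the signals of dual paths with $z_{a-1}=z_b=0$.
\end{itemize}

The space $D_I$ is the orthogonal complement of $E_I$ among the sequences on $I$. Indeed, the paths form the intersection of $\cS^I$ with the subspace on which adjacent states agree. The complement of that subspace consists of the families $(-z_{k-1},0,z_k)_{k\in I}$ with $z_{a-1}=z_b=0$. The complement of an intersection is the sum of the complements. So $v\perp E_I$ exactly when $(z_{k-1},v_k,-z_k)\perp\cS$ for some such $z$ and all $k$. If the paths are required to have $x_{a-1}=0$, the same argument leaves $z_{a-1}$ free.

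Extension by zeros gives $D_I\subset D_J$ for $I\subset J$, and stationarity gives $SD_I=D_{I+1}$. The space
\begin{equation}\label{V}
V_I=E_I\cap\widetilde D_I=\widetilde D_I\ominus D_I\qquad\text{satisfies}\qquad\dim V_I\le2n .
\end{equation}
Let $P_I$ be the orthogonal projector onto $D_I$, with $P_\varnothing=0$, and write $P_m=P_{[1,m]}$.

\smallskip
\emph{Reduction to one column.} We shall prove that for every $\cS$, every $1\le i\le N$ and every unit vector $\xi$,
\begin{equation}\label{goal}
\|\rho\|_1\le\lambda_n+O(n),\qquad\text{where }\rho=P_N\delta_i\xi .
\end{equation}
Let us see why this implies (i). Two solutions with the same output differ by a path, so $\hat w=P_Nw$. By \eqref{goal} and self-adjointness, $P_N$ and $\chi_{[1,N]}-P_N$ have norm at most $\Lambda$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The sum of the $t$ largest numbers $|w_k|$ equals $\min_u(\|u\|_1+t\|w-u\|_\infty)$. Hence both operators increase each such sum at most $\Lambda$ times. Symmetric norms are monotone under weak majorization \cite[Ch.~IV]{Bh}, which gives \eqref{main}. Finally, $(x-\hat x,w-\hat w)$ is a solution with zero output. So \eqref{sigma} gives $|\ell(x-\hat x)|\le\sigma(\ell)\,\nu(w-\hat w)$ whenever $\sigma(\ell)<\infty$.

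Time reversal replaces $\cS$ by another subspace. We may therefore assume $i\le(N+1)/2$.

\smallskip
\emph{Four lemmas.} Their proofs are given at the end. Define the orthogonal projectors onto the backward and forward innovations,
\[
\cB_m=P_{[1,m]}-P_{[2,m]},\qquad \cF_m=P_{[1,m]}-P_{[1,m-1]} .
\]
The sum rule says that each of them is concentrated near its own end of the record.

\begin{lemma}\label{sum}
For every $m\ge1$,
\[
\sum_{j=1}^m(j-1)\tr(\cB_m)_{jj}+\sum_{j=1}^m(m-j)\tr(\cF_m)_{jj}\le n .
\]
\end{lemma}

\begin{lemma}\label{near}
Let $P$ be the orthogonal projector onto a space $D$ with $D_{[1,N]}\subset D\subset\widetilde D_{[1,N]}$. If $1\le i\le(N+1)/2$ and $|\xi|=1$, then $P\delta_i\xi=\rho^{(1)}+\rho^{(2)}$ with
\[
\|\rho^{(1)}\|_1\le4n+2,\qquad \|\rho^{(2)}\|_2^2\le4n/i .
\]
\end{lemma}

\begin{lemma}\label{tail}
Let $L,s$ be integers with $0\le s\le L/(4n)$. Let $v$ be the signal of a dual path on $[1,L+s]$ with zero final state, and suppose that $v\perp D_{[1,L]}$. Then
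\[
\|v\|_1\le\theta_n\Bigl(\sum_jj|v_j|^2\Bigr)^{1/2},\qquad \theta_n=2\sqrt n+2+\sqrt{1+\ln 5n}.
\]
\end{lemma}

\begin{lemma}\label{landau}
Let the lower triangular Toeplitz matrix with first column $b_0,\dots,b_{i-1}\in\C$ have norm at most $\tau$, and let $\sum_uu|b_u|^2\le\mu$. Then for $|\zeta|=1$
\[
\Bigl|\sum_{u<i}b_u\zeta^u\Bigr|\le\tau\Bigl(\frac1\pi\ln(\mu+2)+2\Bigr)+\sqrt2 .
\]
\end{lemma}

A vector $v$ in the range of $\cB_m$ satisfies $|v_j|^2\le\|v\|_2^2\tr(\cB_m)_{jj}$. Apply Lemma~\ref{tail} to $(v_{j+1})_{j\ge1}$ with $L=m-1$ and $s=0$, and then Lemma~\ref{sum}. This gives
\begin{equation}\label{innov}
\|v\|_1\le(1+\theta_n\sqrt n)\,\|v\|_2 .
\end{equation}
By time reversal, \eqref{innov} also holds on the range of $\cF_m$.

\smallskip
\emph{Columns away from the ends.} Put $\kappa=N/(ni)$. Lemma~\ref{near} and the Cauchy--Schwarz inequality give
\begin{equation}\label{nearb}
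\sum_{j\le2i}|\rho_j|=O(n),\qquad \|\rho\|_1\le4n+2+2n\sqrt\kappa .
\end{equation}
Since $\lambda_n\ge\frac1\pi n\ln n$, this proves \eqref{goal} when $\kappa\le6+\ln n$. From now on $\kappa>6+\ln n$.

\smallskip
\emph{Columns near an end.} Write $\cB_{N+1}=\beta\beta'$ and $\cF_{N+1}=\varphi\varphi'$, where $\beta,\varphi$ are isometries with block rows $\beta_j,\varphi_j$. By definition, $\cB_{N+1}-\cF_{N+1}=P_N-SP_NS'$. Summing translates, we get
\begin{equation}\label{GS}
P_N-S^iP_NS^{-i}=\sum_{k=0}^{i-1}S^k(\beta\beta'-\varphi\varphi')S^{-k}.
\end{equation}
Apply this to $\delta_i\xi$. As $P_N\delta_0\xi=0$, we have $\rho=v-\tilde v$, where
\[
v=\sum_{k=0}^{i-1}S^k\beta\,\beta_{i-k}'\xi,\qquad \tilde v=\sum_{k=0}^{i-1}S^k\varphi\,\varphi_{i-k}'\xi .
\]
By Lemma~\ref{sum},
\[
\eta:=\sum_{u\le i}\|\varphi_u\|\le\Bigl(\frac{in}{N+1-i}\Bigr)^{1/2}\le\sqrt{2/\kappa}.
\]
Hence $\|\tilde v\|_1\le\eta(1+\theta_n\sqrt n)=O(n)$ by \eqref{innov}. In view of \eqref{nearb}, it remains to bound $\sum_{j>2i}|v_j|$.

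Let $T_\beta$ and $T_\varphi$ be the lower triangular block Toeplitz matrices with first columns $(\beta_u)_{u\le i}$ and $(\varphi_u)_{u\le i}$. Compressing \eqref{GS} to $[1,i]$ gives
\[
\chi_{[1,i]}P_N\chi_{[1,i]}=T_\beta T_\beta'-T_\varphi T_\varphi' .
\]
Since $\|T_\varphi\|\le\eta$, it follows that $\|T_\beta\|\le\sqrt{1+\eta^2}\le1+1/\kappa$. Put
\[
\mu=\sum_{u\le i}(u-1)\|\beta_u\|_\HS^2\le n,\qquad K=\max_{|\zeta|=1}\Bigl|\sum_{k=0}^{i-1}\beta_{i-k}'\xi\,\zeta^k\Bigr| .
\]
Apply Lemma~\ref{landau} to $b_u=\xi'\beta_{u+1}\psi$ for all unit vectors $\psi$. Because $\kappa>\ln n$, we obtain
\begin{equation}\label{K}
K\le\frac1\pi\ln(\mu+2)+O(1).
\end{equation}

The sequence $v$ is the convolution of $\beta$ with $(\beta_{i-k}'\xi)_{0\le k<i}$. Its entries with $j>t$ involve only the blocks $\beta_u$ with $u>t-i$. By Parseval's identity,
\[
\sum_{j>t}|v_j|^2\le K^2\sum_{u>t-i}\|\beta_u\|_\HS^2 .
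\]
Sum over $t\ge2i$ and use Lemma~\ref{sum} again:
\[
\sum_{j>2i}(j-2i)|v_j|^2\le K^2\sum_{u>i}(u-i)\|\beta_u\|_\HS^2\le K^2(n-\mu).
\]

The range of $S^k\beta$ is $D_{[k+1,N+k+1]}\ominus D_{[k+2,N+k+1]}$. Therefore $v\in D_{[1,N+i]}$ and $v\perp D_{[2i+1,N+1]}$. Lemma~\ref{tail} applies to $(v_{2i+j})_{j\ge1}$ with $L=N+1-2i$ and $s=i-1$, since $\kappa>6$ implies $L\ge4ni$. Together with \eqref{K} this gives
\[
\sum_{j>2i}|v_j|\le\theta_nK\sqrt{n-\mu}\le\frac{2n}\pi\sqrt{1-\frac\mu n}\;\ln(\mu+2)+O(n).
\]

Let $A=\ln(n/\ln n)\ge\frac12\ln n$ and write $\mu+2=tn/\ln n$. If $t\le1$, then $\ln(\mu+2)\le A$. If $t>1$, then
\[
\sqrt{1-\frac\mu n}\;\ln(\mu+2)\le A+\ln t-\frac{\mu A}{2n}\le A+\ln t-\frac t4+O(1)\le A+O(1).
\]
This proves \eqref{goal} and hence (i).

\smallskip
\emph{The lower bound.} Identify $\ell_2(\{0,1,\dots\})$ with the Hardy space $H^2$. Let $\gamma_l=4^{-l}\binom{2l}l$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$, and let $G_k=\sum_{l\le k}\gamma_l^2$ be the Landau constants. Wallis' inequalities $\frac1{\pi(l+1/2)}\le\gamma_l^2\le\frac1{\pi l}$, $l\ge1$, give $G_k=\frac1\pi\ln(k+1)+O(1)$.

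\begin{lemma}\label{lower}
Let $0\le k\le m$ and $\varepsilon>0$. There is a Blaschke product $\Theta$ of degree $m$, with real coefficients and $\Theta(0)\ne0$, such that the orthogonal projection $u_\Theta$ of $\zeta^k$ onto $\Theta H^2$ satisfies
\[
\|u_\Theta\|_1>(2(m-k)+1)\,G_k-\varepsilon .
\]
\end{lemma}

Take $m=n$ and $k=\lfloor n/(1+\ln n)\rfloor$, so that $\|u_\Theta\|_1\ge\lambda_n-O(n)$. As the state space take the real sequences in $H^2\ominus\Theta H^2$; it has dimension $n$. Let $C$ be the backward shift, which is invertible on this space because $\Theta(0)\ne0$. Let $H$ read the zeroth coefficient, and put $F=I$, $B=0$, $Q=R=1$.

The noise-free outputs are the first $N$ coefficients of the elements of this space. If $\Pi_N$ is the orthogonal projector onto them, then $(H\hat x_j-Hx_j)_j=\Pi_Ng$. The Gram matrices of a truncated basis converge as $N\to\infty$. Hence row $k+1$ of $\Pi_N$ tends entrywise to $\zeta^k-u_\Theta$.

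Take $\ell(x)=Hx_{k+1}=HC^{k+1-N}x_N$. Under the pointwise bound, $e(\ell)$ is the $\ell_1$ norm of that row, so by Fatou's lemma
\begin{equation}\label{fatou}
\liminf_{N\to\infty}e(\ell)\ge\|u_\Theta\|_1-1 .
\end{equation}
The estimate $y_{k+1}$ shows that $\sigma(\ell)\le1$, and $\sigma(\ell)>0$ by \eqref{sigma}. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
The left-hand side is at most $|w_N-(P_Nw)_N|$. Since $P_N\delta_N\xi=\cF_N\delta_N\xi$, inequality \eqref{innov} bounds it by $(2+\theta_n\sqrt n)\|w\|_\infty$. For the lower bound use the system above with $k=0$. By \eqref{fatou}, the guaranteed error of $Hx_1$ exceeds $2n-\varepsilon$ for large $N$. Replacing $C$ by $C^{-1}$ reverses time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
(i) Take a uniform grid $t_1,\dots,t_N$ of step $h$. The samples of $\mathcal E$ form a space $E_{[1,N]}$: the state space is $\mathcal E$, and one step is translation by $h$. By \eqref{goal}, the projector onto the samples has absolute row sums at most $\lambda_n+cn$. If the row vector $U(t)$ is an orthonormal basis of $\mathcal E$, the entries of this projector are $hU(t_j)A_h^{-1}U(t_k)'$, where $A_h=h\sum_kU(t_k)'U(t_k)\to I$. Letting $h\to0$ gives $\int|U(t)U(s)'|\,ds\le\lambda_n+cn$ for all $t$.

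(ii) Let $\alpha=\min a$. By the Fej\'er--Riesz theorem, $a=\alpha+|b|^2$ for a polynomial $b$ of degree at most $n$. Every subspace is $\cS^*$ for some $\cS$. Choose the one that describes the shift register $z_k=(u_k,\dots,u_{k-n+1})$ with free input $u$ and signal $v_k=(\sqrt\alpha\,u_k,(b*u)_k)$. Then $D_{[1,N+n]}$ is the range of the map $Y:u\mapsto v$ on sequences supported in $[1,N]$, and $Y'Y=T_N(a)$. The projector $P_{N+n}=YT_N(a)^{-1}Y'$ contains $\alpha T_N(a)^{-1}$ as a submatrix. Now apply \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $E_N^0$ be the space of signals of paths on $[1,N]$ with $x_0=0$. Its orthogonal complement $D_N^0$ consists of the signals of dual paths with $z_N=0$. Let $\Pi$ and $P$ be the projectors onto these spaces. As in Theorem~\ref{t1}, it suffices to bound $\|\rho\|_1$ for $\rho=\Pi\delta_i\xi$, $|\xi|=1$. Passing from $\cS$ to the time reversal of $\cS^*$ exchanges $\Pi$ and $P$ and reverses time. At the cost of adding one to the bound, we may thus assume $i\le(N+1)/2$. Lemma~\ref{near}, applied to $P$, gives $\sum_{j\le i}|\rho_j|=O(n)$.

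Extension by zeros shows that $SE_N^0\subset E_{N+1}^0$ and $D_N^0\subset D_{N+1}^0$. Hence $SE^0_N\perp D^0_N$, and $\chi_{[1,N+1]}-S\Pi S'-P$ is an orthogonal projector. Write it as $\omega\omega'$ with an isometry $\omega$. Then
\begin{equation}\label{omega}
\Pi-S\Pi S'=\omega\omega'-\chi_{\{N+1\}} .
\end{equation}
For $|\zeta|=1$, multiply \eqref{omega} on the left by the map $v\mapsto\sum_jv_j\zeta^j$ and on the right by its adjoint. The left-hand side vanishes. So the polynomial $\Omega(\zeta)=\sum_j\omega_j\zeta^j$ satisfies $\Omega(\zeta)\Omega(\zeta)'=I$. Summing translates of \eqref{omega} gives $\rho=\sum_{k<i}S^k\omega\,\omega_{i-k}'\xi$, and therefore
\[
\max_{|\zeta|=1}\Bigl|\sum_j\rho_j\zeta^j\Bigr|\le K:=\max_{|\zeta|=1}\Bigl|\sum_{k=0}^{i-1}\omega_{i-k}'\xi\,\zeta^k\Bigr| .
\]

To bound $K$, fix a unit vector $\psi$ and put $b_u=\xi'\omega_{u+1}\psi$. Since $\|\Omega(\zeta)\|=1$, all Toeplitz and Hankel matrices of $b$ are contractions. The sequence $\omega\psi$ is orthogonal to $D_N^0$ and to $SE_N^0$, so its restriction to any interval $I\subset[2,N]$ lies in $V_I$. By \eqref{V} and stationarity, the matrix $(b_{p+q-1})_{1\le p,q<i}$ has rank at most $2n$. Its squared Hilbert--Schmidt norm is then at most $2n$, whence $\sum_{u<i}u|b_u|^2\le2n$. Lemma~\ref{landau} gives $K\le\frac1\pi\ln n+O(1)$.

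Let $M=N-i$ and consider the Hankel matrix $(\rho_{i+p+q})$ with $1\le p\le\lceil M/2\rceil$ and $0\le q\le\lfloor M/2\rfloor$. Its norm is at most $K$. On $[i+1,N]$ we have $\rho=\Pi\delta_i\xi=-P\delta_i\xi$, so the columns lie in $V_{[1,\lceil M/2\rceil]}$ and the rank is at most $2n$. The diagonals $q=p-1$ and $q=p$ contain all $\rho_j$ with $j>i$. By \eqref{diag}, $\sum_{j>i}|\rho_j|\le4nK$. This proves the upper bound.

For the lower bound take $\Theta$ from Lemma~\ref{lower} with $m=n-1$ and $k=\lfloor n/(1+\ln n)\rfloor$. Let $a$ be the monic polynomial with the zeros of $\Theta$, and let $T$ be multiplication by $a$ on $H^2$. Its range is $\Theta H^2$. For $t>0$, consider the shift register $x_j=(f_j,\dots,f_{j-n+1})$ with $Hx_j=t\,(a*f)_j$ and $Q=R=1$. Then $E_N^0=\{(f,-tT_Nf)\}$, where $T_N$ is the finite section of $T$. When $f=0$,
\[
(H\hat x_j-Hx_j)_j=\bigl(I-(I+t^2T_NT_N')^{-1}\bigr)g .
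\]
As $N\to\infty$ this matrix tends strongly to $I-(I+t^2TT')^{-1}$. As $t\to\infty$ the latter tends strongly to the projector onto $\Theta H^2$. By Fatou's lemma, the function $\ell(x)=Hx_{k+1}$ has $e(\ell)\ge\|u_\Theta\|_1-1\ge\lambda_n-O(n)$ for suitable $t$ and $N$. As before, $\sigma(\ell)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sum}]
Let $r_m=\dim D_{[1,m]}$, so that $\tr\cB_m=\tr\cF_m=r_m-r_{m-1}$. Let $X$ be multiplication by the time index. From $\cB_m-\cF_m=P_{m-1}-SP_{m-1}S'$ and $S'XS=X+I$ we get $\tr X(\cB_m-\cF_m)=-r_{m-1}$. Hence the sum in the lemma equals
\[
(m-1)(r_m-r_{m-1})-r_{m-1}.
\]

Let $Z_I$ be the space of dual paths on $I$ with zero end states, states included, extended by zeros. Put $a_m=\dim Z_{[1,m]}$, and let $b_m$ be the dimension of its subspace of paths with zero signal. Then $r_m=a_m-b_m$ and $a_0=b_0=0$. We have
\[
Z_{[1,m]}\cap Z_{[2,m+1]}=Z_{[2,m]},\qquad Z_{[1,m]}+Z_{[2,m+1]}\subset Z_{[1,m+1]},
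\]
and the same relations hold for paths with zero signal. So both sequences $a_m$ and $b_m$ are convex.

Let $l=m-1$. Convexity gives
\[
l(b_{l+1}-b_l)-b_l\ge0,\qquad l(a_{l+1}-a_l)-a_l\le a_{2l}-2a_l .
\]
The paths in $Z_{[1,2l]}$ with $z_l=0$ form $Z_{[1,l]}\oplus Z_{[l+1,2l]}$. Thus $a_{2l}-2a_l\le n$, and subtracting the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{near}]
For $1\le t<i$, the subspace $D_{[1,t]}\oplus D_{[t+1,i]}$ has codimension at most $n$ in $D_{[1,i]}$. So the submatrix of $P_i$ with rows $j>t$ and columns $k\le t$ has rank at most $n$. It is also a submatrix of $P_i-\frac12I$, so its norm is at most $\frac12$ and its nuclear norm is at most $n/2$.

The set $\{(j,k):j>k,\ j+k=s\}$ lies in the submatrix with $t=\lfloor s/2\rfloor$, and there are fewer than $2i$ such sets. By \eqref{diag} and symmetry,
\[
\sum_{j,k}\|(P_i)_{jk}\|\le i+2\cdot2i\cdot\frac n2=(2n+1)\,i .
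\]
The projector $W$ onto $V_{[1,i]}$ has trace at most $2n$. By averaging, some $k\in[1,i]$ satisfies both $\sum_j\|(P_i)_{jk}\|\le4n+2$ and $\tr W_{kk}\le4n/i$.

Translate the window $[1,i]$ so that $k$ moves to $i$. It becomes $I=[i-k+1,2i-k]\subset[1,N]$. Put $\rho^{(1)}=P_I\delta_i\xi$ and $\rho^{(2)}=(P-P_I)\delta_i\xi$. Then $\|\rho^{(1)}\|_1\le4n+2$. The operator $P-P_I$ is the projector onto $D\ominus D_I$, and the restriction to $I$ of any element of this space lies in $V_I$. Hence
\[
\|\rho^{(2)}\|_2^2=(\chi_I\rho^{(2)},\delta_i\xi)\le\|\rho^{(2)}\|_2\sqrt{\tr W_{kk}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tail}]
We may assume $L\ge1$. Put $J^2=\sum_jj|v_j|^2$ and $M=\lfloor L/(4n)\rfloor$. Since $L+s\le5n(2M+1)$, the Cauchy--Schwarz inequality gives
\[
\sum_{j>2M}|v_j|\le J\sqrt{1+\ln5n}.
\]
Let $\Gamma$ be the matrix with columns $(v_{p+q})_{p\ge1}$, $q=0,\dots,M$, and let $\chi=\chi_{[1,M]}$. Then $\|\Gamma\|_\HS\le J$. Applying \eqref{diag} to the diagonals $q=p-1$ and $q=p$ gives $\sum_{j\le2M}|v_j|\le2\|\chi\Gamma\|_*$.

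Column $q$ is the signal of a dual path on $[1,L+s]$ with initial state $z_q$ and zero final state. It is orthogonal to $D_{[1,L-M]}$. Let $Y$ be the orthogonal projector onto $\{\alpha\in\C^{M+1}:\sum\alpha_qz_q=0\}$, so that $\rank(I-Y)\le n$. The range of $\Gamma Y$ lies in $D_{[1,L+s]}\ominus D_{[1,L-M]}$. The projector onto this space is $\Phi=\sum_{m=L-M+1}^{L+s}\cF_m$, and Lemma~\ref{sum} gives
\[
\|\chi\Phi\|_\HS^2=\sum_{m=L-M+1}^{L+s}\ \sum_{j\le M}\tr(\cF_m)_{jj}\le\frac{(M+s)\,n}{L-2M+1}\le1 .
\]
Therefore $\|\chi\Gamma\|_*\le\|\chi\Gamma(I-Y)\|_*+\|\chi\Phi\Gamma Y\|_*\le(\sqrt n+1)J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{landau}]
Replacing $b_u$ by $b_u\zeta^u$ preserves the hypotheses, so let $\zeta=1$. Put $\Delta=\lceil i/(\mu+2)\rceil$ and $p_k=\Delta^{-1/2}\gamma_{\lfloor k/\Delta\rfloor}$. Then
\[
\Bigl(\sum_{k\ge0}p_kt^k\Bigr)^2=\frac{(1+t+\dots+t^{\Delta-1})^2}{\Delta(1-t^\Delta)}=\frac{1+t+\dots+t^{\Delta-1}}{\Delta(1-t)},
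\]
so $(p*p)_k=\min\{1,(k+1)/\Delta\}$. The bound on the Toeplitz matrix gives
\[
\Bigl|\sum_{u<i}b_u(p*p)_{i-1-u}\Bigr|=\Bigl|\sum_{0\le k\le j<i}p_{i-1-j}\,b_{j-k}\,p_k\Bigr|\le\tau\sum_{k<i}p_k^2\le\tau\,G_{\lfloor(i-1)/\Delta\rfloor}.
\]
Since $(i-1)/\Delta<\mu+2$, Wallis' inequality bounds this by $\tau(\frac1\pi\ln(\mu+2)+2)$.

The factor $(p*p)_{i-1-u}$ differs from one for only $\Delta-1<i/(\mu+2)$ indices $u$, all greater than $i/2$. The sum of $|b_u|$ over these indices is at most $\sqrt{(\Delta-1)\,2\mu/i}\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lower}]
If $\Theta=\sum_l\vartheta_l\zeta^l$ has real coefficients, then $u_\Theta=\Theta\cdot\sum_{l\le k}\vartheta_l\zeta^{k-l}$.

Start with Landau's function. The polynomial $\gamma(\zeta)=\sum_{l\le k}\gamma_l\zeta^l$ has strictly decreasing positive coefficients, so by the Enestr\"om--Kakeya theorem it has no zeros in the closed unit disc. Hence $\Theta=\zeta^k\gamma(1/\zeta)/\gamma(\zeta)$ is a Blaschke product of degree $k$ with $\Theta(0)\ne0$ and $\Theta(1)=1$. The sum $\sum_{l\le k}\vartheta_l$ is the coefficient of $\zeta^k$ in $\Theta/(1-\zeta)$. It equals the coefficient of $\zeta^k$ in $\Theta\gamma^2=\zeta^k\gamma(1/\zeta)\gamma(\zeta)$, which is $G_k$. So $\|u_\Theta\|_1\ge u_\Theta(1)=G_k$.

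Now multiply the current $\Theta$ by the factor
\[
b_r=\frac{r-\zeta}{1-r\zeta}=r-h_r,\qquad h_r=(1-r^2)\sum_{j\ge1}r^{j-1}\zeta^j,
\]
and let $r\uparrow1$. Then $\|h_r\|_1\to2$, each coefficient of $h_r$ tends to zero, and $\|(1-\zeta)h_r\|_1\to0$. For every $u$ with summable coefficients it follows that $\|h_ru-u(1)h_r\|_1\to0$, and hence
\[
\|b_ru\|_1\to\|u\|_1+2|u(1)| .
\]
The first $k+1$ coefficients of $b_r\Theta$ tend to those of $\Theta$, and $\|b_r\Theta\|_1\le3\|\Theta\|_1$. Thus $\|u_{b_r\Theta}-b_ru_\Theta\|_1\to0$. Also $b_r(1)=-1$.

So, up to an arbitrarily small error, one factor adds $2|u_\Theta(1)|$ to $\|u_\Theta\|_1$ and leaves $|u_\Theta(1)|$ unchanged. Adding $m-k$ factors one after another proves the lemma.
\end{proof}

\end{document}
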